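\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=red,urlcolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\newcommand\calR{\mathcal{R}}
\newcommand\calN{\mathcal{N}}
\newcommand\calX{\mathcal{X}}
\newcommand\calA{\mathcal{A}}
\newcommand\calL{\mathcal{L}}
\newcommand\calT{\mathcal{T}}
\newcommand\R{\mathbb{R}}
\newcommand\zero{\mathbf{0}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Identifying the GSVD with two singular value expansions:\\
a short proof without eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

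\begin{document}
\maketitle

\begin{abstract}
Let $A$ and $L$ be real matrices with the same number of columns, and let
$M=A^{\top}A+L^{\top}L$. A theorem of Li states that a generalized singular value
decomposition (GSVD) of $\{A,L\}$, with its nontrivial right vectors taken in the
range of $M$, gives singular value expansions (SVEs) of the two operators that $A$
and $L$ induce on this range under the $M$-inner product. We give a short and
self-contained proof, with no restriction on sizes or ranks. Both expansions and
all eight associated kernels and images are read off from one Gram matrix identity,
without a pseudoinverse or the theory of compact operators. The existence of the
GSVD is not assumed. We obtain it by minimizing one quadratic function over bases
of determinant one, which requires no spectral theorem, SVD, CS decomposition or
induction on the dimension. The same construction shows that every SVE of either
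operator extends, after reordering, to a GSVD.
\end{abstract}

\section{Introduction}\label{sec1}
The generalized singular value decomposition (GSVD) diagonalizes two matrices at
once, using a common basis in their domain and an orthonormal basis in each
codomain. It is due to Van Loan \cite{VanLoan}, and Paige and Saunders
\cite{PaigeSaunders} gave it the following form, which is valid for all sizes and
ranks. We write $I_k$ for the $k\times k$ identity and $\calR(\cdot)$,
$\calN(\cdot)$ for the range and null space of a matrix. Blocks of a matrix are
allowed to be empty.

\begin{theorem}[GSVD]\label{thm:gsvd}
For $A\in\R^{m\times n}$ and $L\in\R^{p\times n}$, put
$r=\rank((A^{\top},L^{\top})^{\top})$. There are orthogonal matrices
$P_A\in\R^{m\times m}$, $P_L\in\R^{p\times p}$ and an invertible
$X\in\R^{n\times n}$ such that
\begin{subequations}\label{GSVD}
\begin{equation}\label{gsvd1}
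  A=P_A(\Sigma_A\ \ \zero)X^{-1},\qquad L=P_L(\Sigma_L\ \ \zero)X^{-1},
\end{equation}
where, for some nonnegative integers with $q_1+q_2+q_3=r$,
\begin{equation}\label{gsvd2}
  \Sigma_A=\begin{pmatrix} I_{q_1}&&\\ &C&\\ &&\zero_{(m-q_1-q_2)\times q_3}\end{pmatrix},
  \qquad
  \Sigma_L=\begin{pmatrix} \zero_{(p-q_2-q_3)\times q_1}&&\\ &S&\\ &&I_{q_3}\end{pmatrix}.
\end{equation}
\end{subequations}
Here $C=\diag(c_{q_1+1},\dots,c_{q_1+q_2})$ with
$1>c_{q_1+1}\geq\dots\geq c_{q_1+q_2}>0$, and $S=(I_{q_2}-C^2)^{1/2}$. In
particular, $\Sigma_A^{\top}\Sigma_A+\Sigma_L^{\top}\Sigma_L=I_r$.
\end{theorem}

Any factorization of the form \eqref{GSVD} is called a GSVD of $\{A,L\}$. The first
$r$ columns $x_1,\dots,x_r$ of $X$ are its nontrivial right vectors, and we collect
them in $F=(x_1,\dots,x_r)$.

Li \cite[Theorems 3.2 and 3.3]{Li} showed that the GSVD consists of two ordinary
singular value expansions (SVEs), once the domain is chosen suitably. Let
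$M=A^{\top}A+L^{\top}L$, give $\calR(M)$ the inner product $v^{\top}Mw$, and let
$\calA$ and $\calL$ be the restrictions of $A$ and $L$ to this space. If the columns
of $F$ lie in $\calR(M)$, which can always be arranged, then $(P_A,\Sigma_A,F)$ and
$(P_L,\Sigma_L,F)$ are SVEs of $\calA$ and $\calL$. Moreover, the blocks of $P_A$,
$P_L$ and $F$ span the kernels and images of these operators and of their adjoints.
The proof in \cite{Li} quotes Theorem~\ref{thm:gsvd} and the SVE theorem for compact
operators. It then passes through coordinate representations of an operator and its
adjoint, a formula for the pseudoinverse $M^{\dag}$ checked against the four Penrose
equations, and a matrix form of the SVE theorem (Lemma~3.2, Lemma~3.3 and
Theorem~3.1 there). A later paper \cite[Lemma 3.3]{Li2} computes the adjoint more
directly, still by means of the pseudoinverse.

The usual proofs of Theorem~\ref{thm:gsvd} rest in turn on another decomposition.
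Paige and Saunders \cite{PaigeSaunders} factor the stacked matrix and take a CS
decomposition of its orthonormal factor. A recent version of this route, through
$M^{1/2}$, is \cite[Lemma 1]{Ahammad}. Edelman and Wang \cite{EdelmanWang} describe
its geometry and tabulate the fundamental subspaces of $A$ and $L$ in terms of the
GSVD factors. The $M$-inner product, together with spectral theory, also underlies
Gockenbach's extension of the GSVD to operators on Hilbert space
\cite{Gockenbach,GockenbachRoberts}, which predates \cite{Li}.

In this paper we prove Li's theorem, and the existence of the GSVD to which it
refers, from the definitions. There are two simplifications. First, the identity
$F^{\top}MF=I_r$, which is also the opening step of Li's proof, is by itself enough
to finish that proof. The three intermediate results listed above and the SVE
theorem are therefore dropped. Second, the columns of $F$ can be found all at once,
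by minimizing
\[
  \sum_{i=1}^{r}\bigl(\|Ax_i\|_2^2+i\,\|Lx_i\|_2^2\bigr)
\]
over bases of $\calR(M)$ of determinant one, and then scaling and sorting. The two
shears $x_i\mapsto x_i+tx_j$ and $x_j\mapsto x_j+tx_i$ give two linear equations,
and these force $Ax_i\perp Ax_j$ and $Lx_i\perp Lx_j$. Apart from elementary facts
on bases, determinants and orthogonal complements, we use only that a continuous
function attains its minimum on a nonempty compact set.

The second step adapts known ideas. Wilf \cite{Wilf} proved the spectral theorem by
a single extremal problem over the orthogonal group. Giving the basis vectors
distinct weights in such a problem is familiar from Brockett \cite{Brockett}, and it
is used to prove the spectral theorem in \cite{Speyer}. Obtaining biorthogonality
from an extremal determinant is the classical proof of Auerbach's lemma; see
\cite{Taylor}. The closest argument is that of Yeredor, Song, Roemer and Haardt
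\cite{Yeredor} (see also \cite{Weiss}). For positive definite $Q_1,\dots,Q_r$, they
obtain a basis with $x_j^{\top}Q_ix_i=\delta_{ij}$ from an extremal problem of the
same kind. What we add is the choice $Q_i=A^{\top}A+iL^{\top}L$ on $\calR(M)$, for
which these relations diagonalize both forms. We are not aware of an earlier
derivation of the GSVD in this way. None of the cited results is used in our proofs.

Section~\ref{sec2} sets up the inner product and separates off the trivial right
vectors. Section~\ref{sec3} proves Li's theorem. Section~\ref{sec4} proves
Theorem~\ref{thm:gsvd} together with the converse of Li's theorem, and
Section~\ref{sec5} concludes.

\section{GSVD, common null space and the \texorpdfstring{$M$}{M}-inner product}\label{sec2}
From now on $A$, $L$ and $r$ are as in Theorem~\ref{thm:gsvd}, and
$M=A^{\top}A+L^{\top}L$. For $v,w\in\R^n$ put
\begin{equation}\label{ip}
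  \langle v,w\rangle_M:=v^{\top}Mw=(Av)^{\top}(Aw)+(Lv)^{\top}(Lw).
\end{equation}
If $Mv=\zero$, then $\langle v,v\rangle_M=0$. This implies $Av=\zero$ and
$Lv=\zero$, which in turn imply $Mv=\zero$. The three conditions are thus
equivalent, and $\calN(M)=\calN(A)\cap\calN(L)$ has dimension $n-r$. As $M$ is
symmetric, $\calR(M)=\calN(M)^{\perp}$. Hence \eqref{ip} is positive definite on
$\calR(M)$, and
\[
  \calX:=(\calR(M),\langle\cdot,\cdot\rangle_M)
\]
is an inner product space of dimension $r$.

For an invertible $X=(F\ \ X_4)$ with $F\in\R^{n\times r}$, the factorization
\eqref{gsvd1} is equivalent to
\begin{equation}\label{cols}
  AF=P_A\Sigma_A,\qquad LF=P_L\Sigma_L,\qquad AX_4=\zero,\qquad LX_4=\zero.
\end{equation}
We call a GSVD \emph{normalized} if the columns of $F$ lie in $\calR(M)$. This is
the standing convention \cite[(2.6)]{Li}, and it is automatic when $r=n$. The next
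statement, which contains \cite[Proposition 2.1]{Li}, shows that it loses no
generality.

\begin{proposition}\label{prop:normal}
In any GSVD, the columns of $X_4$ are a basis of $\calN(M)$. Adding arbitrary
vectors of $\calN(M)$ to the columns of $F$, with everything else unchanged, gives
another GSVD. In particular, projecting the columns of $F$ orthogonally onto
$\calR(M)$ gives a normalized GSVD.
\end{proposition}
\begin{proof}
By \eqref{cols}, the $n-r$ independent columns of $X_4$ lie in $\calN(M)$, so they
are a basis of it. The change in question therefore adds combinations of the
columns of $X_4$ to those of $F$. This preserves $\det X$ and \eqref{cols}.
\end{proof}

\section{Reading the singular value expansions from the GSVD}\label{sec3}
We recall the operators and the notion of SVE used in \cite{Li}, and then prove the
main theorem.

\subsection{The induced operators}
Let $\R^m$ and $\R^p$ carry the Euclidean inner product, and define
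\[
  \calA:\calX\to\R^m,\quad v\mapsto Av,\qquad\qquad
  \calL:\calX\to\R^p,\quad v\mapsto Lv.
\]
For a linear map $\calT:\calX\to\R^k$ and $u\in\R^k$, the adjoint $\calT^{*}u$ is
the unique vector of $\calX$ with $\langle\calT^{*}u,v\rangle_M=u^{\top}\calT v$ for
all $v\in\calX$.

Suppose that $H\in\R^{k\times k}$ is orthogonal, that the columns of
$F\in\R^{n\times r}$ are an orthonormal basis of $\calX$, and that
$\Sigma\in\R^{k\times r}$ is nonnegative with at most one nonzero entry in each row
and each column. We call $(H,\Sigma,F)$ an SVE of $\calT$, written
$\calT\sim H\Sigma F^{\top}$, if
\begin{equation}\label{sve}
  \calT v=H\Sigma F^{\top}Mv,\qquad \calT^{*}u=F\Sigma^{\top}H^{\top}u
  \qquad (v\in\calX,\ u\in\R^k).
\end{equation}
The SVE is \emph{ordered} if $\Sigma$ is diagonal with nonincreasing diagonal. Every
SVE becomes ordered after permuting the columns of $H$ and of $F$, and the rows and
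columns of $\Sigma$ accordingly. We allow unordered expansions only to accommodate
the layout of $\Sigma_L$ in \eqref{gsvd2}, for which both permutations are reversals.

\subsection{The characterization and its proof}
Split $F=(X_1\ X_2\ X_3)$ into blocks of $q_1$, $q_2$, $q_3$ columns. Likewise,
split $P_A=(P_{A1}\ P_{A2}\ P_{A3})$ into blocks of $q_1$, $q_2$, $m-q_1-q_2$
columns, and $P_L=(P_{L1}\ P_{L2}\ P_{L3})$ into blocks of $p-q_2-q_3$, $q_2$, $q_3$
columns.

\begin{theorem}[{Li \cite[Theorems 3.2 and 3.3]{Li}}]\label{thm:main}
Every normalized GSVD of $\{A,L\}$ satisfies
\[
  \calA\sim P_A\Sigma_AF^{\top},\qquad \calL\sim P_L\Sigma_LF^{\top},
\]
and
\begin{equation}\label{spaces}
\begin{aligned}
  \ker\calA&=\calR(X_3), &\qquad \ker\calL&=\calR(X_1),\\
  \im\calA&=\calR((P_{A1}\ P_{A2})), & \im\calL&=\calR((P_{L2}\ P_{L3})),\\
  \ker\calA^{*}&=\calR(P_{A3}), & \ker\calL^{*}&=\calR(P_{L1}),\\
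  \im\calA^{*}&=\calR((X_1\ X_2)), & \im\calL^{*}&=\calR((X_2\ X_3)).
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{cols},
\[
  F^{\top}MF=(AF)^{\top}(AF)+(LF)^{\top}(LF)
  =\Sigma_A^{\top}\Sigma_A+\Sigma_L^{\top}\Sigma_L=I_r .
\]
The $r$ columns of $F$ lie in the $r$-dimensional space $\calX$, so they are an
orthonormal basis of it. Thus $v=FF^{\top}Mv$ for every $v\in\calX$.

Let $(\calT,H,\Sigma)$ be either $(\calA,P_A,\Sigma_A)$ or $(\calL,P_L,\Sigma_L)$.
Applying $\calT$ to $v=FF^{\top}Mv$ and using \eqref{cols} gives
$\calT v=H\Sigma F^{\top}Mv$. Hence
$u^{\top}\calT v=\langle F\Sigma^{\top}H^{\top}u,v\rangle_M$. Since
$F\Sigma^{\top}H^{\top}u$ belongs to $\calX$, it equals $\calT^{*}u$. This proves
\eqref{sve}.

The map $F:\R^r\to\calX$ is a bijection with inverse $F^{\top}M$, and $H$ is
orthogonal. So \eqref{sve} yields
\[
  \ker\calT=F\calN(\Sigma),\quad \im\calT=H\calR(\Sigma),\quad
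  \ker\calT^{*}=H\calN(\Sigma^{\top}),\quad \im\calT^{*}=F\calR(\Sigma^{\top}).
\]
These four subspaces of $\Sigma$ are spanned by the coordinate vectors indexed,
respectively, by its zero columns, nonzero rows, zero rows and nonzero columns.
Reading them from \eqref{gsvd2} gives \eqref{spaces}.
\end{proof}

\begin{remark}
The pseudoinverse formulas on which the algorithm of \cite{Li} relies now follow as
consequences. The matrix $FF^{\top}$ vanishes on $\calN(M)=\calR(F)^{\perp}$ and
inverts $M$ on $\calR(M)$, so $FF^{\top}=M^{\dag}$. Therefore
$\calA^{*}u=F(AF)^{\top}u=M^{\dag}A^{\top}u$, and in the same way
$\calL^{*}u=M^{\dag}L^{\top}u$.
\end{remark}

\section{Constructing the GSVD by a single minimization}\label{sec4}
Theorem~\ref{thm:main} concerns a given GSVD. To leave nothing resting on a quoted
decomposition, we now show that one exists. The following lemma supplies its right
vectors.

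\begin{lemma}\label{lem:basis}
The space $\calX$ has an orthonormal basis $x_1,\dots,x_r$ such that
\begin{equation}\label{orth}
  (Ax_i)^{\top}(Ax_j)=(Lx_i)^{\top}(Lx_j)=0\qquad (i\neq j).
\end{equation}
\end{lemma}
\begin{proof}
We may assume $r\geq1$. Take determinants with respect to any fixed basis of
$\calX$, and minimize
\[
  \varphi(x_1,\dots,x_r)=\sum_{i=1}^{r}\bigl(\|Ax_i\|_2^2+i\,\|Lx_i\|_2^2\bigr)
\]
over the nonempty closed set of $(x_1,\dots,x_r)\in\calX^r$ with
$\det(x_1,\dots,x_r)=1$. Since $\varphi\geq\sum_i\langle x_i,x_i\rangle_M$, its
sublevel sets are compact, and a minimizer exists. Its vectors form a basis because
their determinant is $1$.

Let $i\neq j$. Replacing $x_i$ by $x_i+tx_j$ preserves the determinant and turns
$\varphi$ into a quadratic polynomial in $t$ that is minimal at $t=0$. The
coefficient of $t$ must vanish. Doing the same with $i$ and $j$ exchanged, we get
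\begin{align*}
  (Ax_i)^{\top}(Ax_j)+i\,(Lx_i)^{\top}(Lx_j)&=0,\\
  (Ax_i)^{\top}(Ax_j)+j\,(Lx_i)^{\top}(Lx_j)&=0.
\end{align*}
As $i\neq j$, this gives \eqref{orth}. By \eqref{ip} the basis is orthogonal in
$\calX$, and it remains to scale each vector to unit length.
\end{proof}

Part (i) of the next result contains Theorem~\ref{thm:gsvd}, and part (ii) is the
converse of Theorem~\ref{thm:main}. Let $J_k$ be $I_k$ with its columns in reverse
order.

\begin{theorem}\label{thm:exist}
Let $A\in\R^{m\times n}$ and $L\in\R^{p\times n}$.
\begin{enumerate}
\item[(i)] The pair $\{A,L\}$ has a normalized GSVD.
\item[(ii)] Every ordered SVE $\calA\sim H\Sigma G^{\top}$ extends to a normalized
GSVD with $(P_A,\Sigma_A,F)=(H,\Sigma,G)$. Every ordered SVE
$\calL\sim H\Sigma G^{\top}$ extends to one with
$(P_L,\Sigma_L,F)=(HJ_p,J_p\Sigma J_r,GJ_r)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take any orthonormal basis of $\calX$ that satisfies \eqref{orth}; one exists by
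Lemma~\ref{lem:basis}. Put $c_i=\|Ax_i\|_2$ and $s_i=\|Lx_i\|_2$, so that
$c_i^2+s_i^2=1$ by \eqref{ip}. Number the basis so that $c_1\geq\dots\geq c_r$, and
let $F=(x_1,\dots,x_r)$. Let $q_1$, $q_2$, $q_3$ count the indices with $c_i=1$,
$0<c_i<1$, $c_i=0$, respectively.

The vectors $Ax_i/c_i$ with $i\leq q_1+q_2$ are orthonormal. Hence $q_1+q_2\leq m$,
and we take them as the first columns of an orthogonal matrix $P_A$. The vectors
$Lx_i/s_i$ with $i>q_1$ are orthonormal too. Hence $q_2+q_3\leq p$, and we take them
as the last columns of an orthogonal matrix $P_L$. All remaining $Ax_i$ and $Lx_i$
are zero, so $AF=P_A\Sigma_A$ and $LF=P_L\Sigma_L$ with $\Sigma_A$, $\Sigma_L$ as in
\eqref{gsvd2}. Finally, let the columns of $X_4$ be a basis of
$\calN(M)=\calR(M)^{\perp}$. Then $X=(F\ \ X_4)$ is invertible and \eqref{cols}
holds.

(ii) Let $\calA\sim H\Sigma G^{\top}$ be ordered. By \eqref{sve}, $AG=H\Sigma$, so
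the columns of $AG$ are orthogonal and have nonincreasing lengths. The columns of
$LG$ are orthogonal as well, because
$(LG)^{\top}(LG)=G^{\top}MG-(AG)^{\top}(AG)=I_r-\Sigma^{\top}\Sigma$. The
construction in (i) therefore applies with $F=G$ and gives $\Sigma_A=\Sigma$. The
vectors $Ax_i/c_i$ are the first columns of $H$, so we may choose $P_A=H$.

For an ordered SVE of $\calL$, the same computation with $A$ and $L$ exchanged shows
that $F=GJ_r$ satisfies \eqref{orth}. Now $LF=(HJ_p)(J_p\Sigma J_r)$, so the $s_i$
are nondecreasing and the $c_i$ are nonincreasing. The construction gives
$\Sigma_L=J_p\Sigma J_r$. The vectors $Lx_i/s_i$ are the last columns of $HJ_p$, so
we may choose $P_L=HJ_p$.
\end{proof}

\begin{remark}
A reader willing to quote the spectral theorem can obtain Lemma~\ref{lem:basis} from
an orthonormal eigenbasis of $\calA^{*}\calA$. The minimization removes this
dependence at the cost of the two short paragraphs above. Unlike the extremal proofs
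in \cite{Wilf,Speyer}, it imposes no orthogonality constraint. The variations are
then straight lines rather than rotations, and orthogonality in $\calX$ comes out
together with the two relations \eqref{orth}.
\end{remark}

\section{Conclusion and outlook}\label{sec5}
For every real matrix pair with a common number of columns, a normalized GSVD
exists, each normalized GSVD gives SVEs of $\calA$ and $\calL$ with common right
vectors, and each SVE of either operator arises in this way up to order. The whole
argument consists of two computations: the Gram matrix $F^{\top}MF$, and the change
of $\varphi$ under a shear.

We have treated only the characterization, and not the bidiagonalization algorithm
that \cite{Li} builds on it. The minimization serves here as an existence proof, and
we make no claim for it as a numerical method. It also depends on determinants and
compactness, so it does not carry over as it stands to the infinite-dimensional
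setting of \cite{Gockenbach}.

\end{document}
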